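# UNDECIDABLE PROBLEMS IN VECTOR-VALUED DYNAMIC PROGRAMMING WITH NONRANDOMIZED POLICIES

Claude

*Autonomous unpublished manuscript*

## PREFACE

Dynamic programming supplies a functional equation for the nondominated returns of a process with several criteria. This paper shows that, for finite discounted Markov decision processes under nonrandomized policies, some basic questions about its solution cannot be answered by any algorithm.

## SUMMARY

Fix any rational discount factor strictly between 0 and 1, and consider the expected returns of nonrandomized policies in a finite Markov decision process with rational data. With three criteria, there is one fixed process for which it is undecidable whether a given rational return is nondominated. With two criteria, it is undecidable whether randomization adds any nondominated return to a given process. With one criterion, it is undecidable whether every local maximum of the set of returns is its global maximum. These results hold both for history-dependent policies and for Markov policies.

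## CONTENTS

1. INTRODUCTION
2. DEFINITIONS
3. THE PROBLEM
4. THE LOCAL CASE

REFERENCES

## 1. INTRODUCTION

Brown and Strauch [3] carried the principle of optimality over to partially ordered returns, and posed the problem of computing the set \(\max F\) of nondominated elements of the set \(F\) of feasible returns. They also studied the set \(\operatorname{loc\,max}F\) of locally nondominated returns. For this set they obtained only a partial recursion, and their counterexample to the full one has a single real criterion. White [14] and Henig [8] developed the global theory for discounted Markov decision processes with returns in \(\mathbb R^d\).

How exactly can these sets be known? If randomization is allowed, the returns of a finite process form a polytope and linear programming applies [4]. If policies must be nonrandomized and stationary, there are finitely many, and the threshold problem is NP-complete [4, 6]. The functional equation, however, describes the class of all nonrandomized policies. For this class \(\max F\) can be infinite [11]. The set \(F\) can be approximated to any accuracy, but as far as we know the exact questions have remained unsettled. One special case, the target discounted-sum problem [2], is still open [1].

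We prove three undecidability results for this class, for each fixed rational discount factor. Theorem 1 gives a single process with three criteria for which membership of a rational return in \(\max F\), or in \(\operatorname{loc\,max}F\), is undecidable. Theorem 2 shows that with one criterion it is undecidable whether \(\operatorname{loc\,max}F=\max F\), although \(\max F\) is then a number computable by linear programming. Theorem 3 shows that with two criteria it is undecidable whether nonrandomized policies attain all the nondominated returns of randomized ones. The numbers of criteria in the last two results are the least possible.

The closest earlier results use features which our processes lack. Chen et al. [5] proved undecidability for nonrandomized strategies when there is an opponent. Dube [7] and Jolivet and Kari [10] proved it for self-affine sets in the plane, using contractions that treat the coordinates differently; in our terms, the criteria are discounted differently. Jolivet and Kari asked what happens on the line. Theorem 4 gives an answer for sums of two graph-directed sets.

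The idea is as follows. A coin toss divides the process into two branches, whose returns add. Each branch may wait, shrinking its return by a factor \(1/(b+1)\) or \(1/b\) per step. The resulting ratio of scales can have any prescribed leading digits in base \(b\), so it can hold the record of a computation. The first branch can produce both this ratio and a shifted copy of it, and the second can compare their digits. Checking a computation against a shifted copy of itself is a classical device. The density of such ratios underlies the work of Peres and Shmerkin [12] on sums of Cantor sets, and Hieronymi and Schulz [9] used it to prove the undecidability of first-order theories involving two bases.

## 2. DEFINITIONS

A rational discount factor \(\beta\), \(0<\beta<1\), is fixed throughout.

**Definition.** A *process with \(d\) criteria* has finitely many states, one of them initial, and a finite nonempty set of actions at each state. Each action \(a\) has a reward \(g(a)\in\mathbb Q^d\) and rational probabilities \(P(s'\mid a)\) for the next state. A *policy* selects an action, without randomization, as a function of the history so far. Its *return* is the expected value of \(\sum_{t\ge0}\beta^tg(a_t)\).

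Let \(F_s\) be the set of returns from state \(s\), and let \(F\) be this set for the initial state. These sets are compact, being continuous images of the product space of policies, and

\[
F_s=\bigcup_{a\text{ at }s}\Big(g(a)+\beta\sum_{s'}P(s'\mid a)\,F_{s'}\Big).\tag{1}
\]

We order \(\mathbb R^d\) by components. As in [3], \(\max F\) consists of the points \(p\in F\) for which no other point \(q\in F\) has \(q\ge p\), and \(\operatorname{loc\,max}F\) consists of those for which this holds within some neighborhood of \(p\).

Call a set *realizable* if it is the set \(F\) of some process. Our processes all have an absorbing state, with one action and reward zero. Let \(b\ge1/\beta\) be an integer.

**Example A.** Take a finite directed graph with a starting vertex, with at least one edge leaving each vertex, and with edges labeled by rational vectors. The set of sums \(\sum_{i\ge0}b^{-i}v_i\), where \(v_0,v_1,\dots\) are the labels along an infinite path from the start, is realizable. Indeed, let each edge be an action whose reward is its label. The action follows the edge with probability \(1/(b\beta)\), and otherwise leads to the absorbing state.

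For a set \(S\) and a number \(0<\tau<1\), write
\[
\langle S\rangle_\tau=\{0\}\cup S\cup\tau S\cup\tau^2S\cup\cdots .
\]
We say that a point of \(\tau^nS\) is taken at *level* \(n\).

**Lemma 1.** From processes realizing \(S\) and \(S'\) one can construct processes realizing (a) any rational affine image of \(S\); (b) \(S\cup S'\); (c) \(S+S'\); (d) \(\langle S\rangle_\tau\), for rational \(0<\tau\le\beta\).

**Proof.** Linear images are obtained by transforming all rewards. In each case we add a new initial state, leading to copies of the given processes which share only the absorbing state.

For (a), a single action pays the constant term and leads to a copy realizing \(1/\beta\) times the linear image. In the other cases the new actions have reward zero. For (b), two actions lead to copies realizing \(S/\beta\) and \(S'/\beta\). For (c), a single action leads with equal probabilities to copies realizing \(2S/\beta\) and \(2S'/\beta\).

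For (d), the action "go" leads to a copy realizing \(S/\beta\). The action "wait" returns to the new state with probability \(\tau/\beta\), and otherwise leads to the absorbing state. Waiting \(n\) times and then going yields \(\tau^nS\), and waiting forever yields 0. ∎

All our processes are built from Example A by Lemma 1. By induction on the construction, a given policy reaches a given nonabsorbing state at a given time by at most one history. Hence Markov policies, which depend only on the time and the current state, produce the same set \(F\).

**Example B.** One vertex with loops labeled \(0,1/b,\dots,(b-1)/b\) realizes \([0,1]\). Thus every finite union of closed intervals with rational endpoints is realizable.

For a word \(d=d_0\dots d_L\) of digits from \(\{0,\dots,b-1\}\), put
\[
\operatorname{val}(d)=\sum_{i=0}^Ld_ib^{-i},\qquad I(d)=\big(\operatorname{val}(d),\ \operatorname{val}(d)+b^{-L}\big).
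\]
Every base-\(b\) expansion of a point of the open interval \(I(d)\) begins with \(d\). In particular, two such intervals meet only if one word is a prefix of the other. For a set \(\mathcal L\) of words, let \(U(\mathcal L)\) be the union of the \(I(d)\), \(d\in\mathcal L\).

**Example C.** Suppose \(\mathcal L\) is regular, that is, recognized by a finite automaton, and all its words begin with 0 or 1. Then \([-2,2]\setminus U(\mathcal L)\) is realizable.

To see this, take a complete deterministic automaton for \(\mathcal L\), restrict the first digit to 0 or 1, and label each transition by its digit. Replace each transition into an accepting state, with digit \(e\) say, by two edges labeled \(e\) and \(e+1\). These lead to a final vertex with a loop labeled 0. The path sums are the numbers having an expansion with no prefix in \(\mathcal L\), together with the endpoints of \(I(d)\) for the words \(d\in\mathcal L\) with no proper prefix in \(\mathcal L\). This is the set \([0,2]\setminus U(\mathcal L)\). Now adjoin \([-2,0]\).

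We next describe computations by words. Let \(M\) be a Turing machine whose tape is infinite to the left. Its input, an integer \(\nu\ge0\), is written at the right end as a mark \(\vdash\) followed by \(\nu\) strokes. We may assume that \(M\) takes at least one step, and that before halting it restores this input and moves its head off it. A configuration on a segment of the tape is a word over a finite alphabet \(\Gamma\), with the state written in the cell under the head.

**Definition.** A *record of width \(k\)* is a word
\[
w=\#\,c_1\,\#\,c_2\,\cdots\#\,c_T\dashv ,
\]
where \(c_1,\dots,c_T\) are the successive configurations of a halting computation, each of length \(k-1\), and \(\#\) and \(\dashv\) are new symbols.

Thus \(M\) halts on \(\nu\) if and only if some record ends with the word \(u(\nu)\) consisting of \(\vdash\), then \(\nu\) strokes, then \(\dashv\).

Identify the symbols with the integers \(1,\dots,C-1\), so that \(\#=1\). The digit 0 is not a symbol. For a word \(w=w_0\dots w_L\), put \(w_i=0\) when \(i<0\), including \(i=-\infty\). For \(k=1,2,\dots,\infty\), let \(\Pi_k(w)\) be the word of pairs \((w_i,w_{i-k})\), \(0\le i\le L\).

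Let \(\mathcal H\) be the set of words of pairs of the form
\[
(\#,0)\,(c_1,0\dots0)\,(\#,\#)\,(c_2,c_2')\cdots(\#,\#)\,(c_T,c_T')\,(\dashv,\#),\qquad T\ge2 .
\]
Here each block pairs two words of equal length letter by letter, \(c_1\) is an initial configuration, \(c_T\) is halting, and \(c_t\) follows from \(c_t'\) in one step. A finite automaton can check each of these conditions, so \(\mathcal H\) is regular.

**Lemma 2.** \(\Pi_k(w)\in\mathcal H\) if and only if \(w\) is a record of width \(k\).

**Proof.** Sufficiency is immediate. If \(\Pi_k(w)\in\mathcal H\), the first nonzero second component occurs at position \(k\), so \(k\) is finite and \(c_1\) has length \(k-1\). The second components repeat the first with delay \(k\). Comparing the words between consecutive signs \(\#\) gives \(c_t'=c_{t-1}\) for every \(t\ge 2\). ∎

Given \(M\), we now fix
\[
b\ge\max(100C^2,\,1/\beta),\qquad \lambda=\frac1{b+1},\qquad \mu=\frac1b .
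\]

**Lemma 3.** Every open interval of positive numbers contains ratios \(\lambda^n/\mu^m\) with \(n,m\ge0\) and \(m\) arbitrarily large.

**Proof.** Since \(b\) and \(b+1\) are coprime, \(\log(b+1)/\log b\) is irrational. The fractional parts of its large multiples are therefore dense in \([0,1]\). ∎

We shall often truncate expansions. Suppose that \(w=w_0\dots w_L\) has digits less than \(C\), and that \(x=\operatorname{val}(w)\) or \(x\in I(w0)\), where \(w0\) is \(w\) followed by 0. Then for every integer \(j\le L\),
\[
0\le x-\sum_{0\le i\le j}w_ib^{-i}<Cb^{-j-1}.\tag{2}
\]
For \(j\ge-1\) this holds because the next digit is at most \(C-1\), and for \(j<-1\) because \(x<C\). The first inequality is strict when \(x\in I(w0)\).

## 3. THE PROBLEM

The problem is to recognize the points of \(\max F\).

**Theorem 1.** For each Turing machine \(M\) there are a process with three criteria and a computable sequence of rational points \(p_0,p_1,\dots\in F\) with the following properties.

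(i) If \(M\) does not halt on \(\nu\), then \(p_\nu\in\max F\).

(ii) If \(M\) halts on \(\nu\), there are points of \(F\) arbitrarily near \(p_\nu\) which exceed it strictly in all three components.

Consequently there is a fixed process for which it is undecidable whether a given rational return lies in \(\max F\), whether it lies in \(\operatorname{loc\,max}F\), and whether some policy is strictly better in every criterion.

**Proof.** The last assertion follows by taking a machine whose halting set is undecidable. We work in coordinates \((e_1,e_2,h)\), and obtain the three criteria from the invertible map
\[
\Phi(e_1,e_2,h)=(h+e_1,\ h+e_2,\ h-e_1-e_2).
\]
If \(\Phi(e_1,e_2,h)\) is nonnegative and nonzero, then
\[
h>0,\qquad |e_1|\le2h,\qquad |e_2|\le 2h.\tag{3}
\]
Conversely, if \(|e_1|+|e_2|<h\), all its components are positive.

*The process.* Let \(\mathcal T\) be the set of words of triples \((w_i,w_i',w_i'')\), \(0\le i\le L\), such that the pairs \((w_i,w_i')\) form a word of \(\mathcal H\), and \(w''\) is obtained from \(w\) by changing to 0 every letter before some occurrence of \(\vdash\). This set is regular. In each of its words, \(\dashv\) occurs in \(w\) and \(w''\) at position \(L\) and nowhere else.

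Take a deterministic automaton for \(\mathcal T\) over the alphabet \(\{0,\dots,C-1\}^3\), with every transition defined. Label the transition on \((a,a',a'')\) by \((-a,\,-a'-Ca'',\,0)\). If it enters an accepting state, change the last coordinate to \(1/8\) and redirect it to a final vertex with a loop labeled 0.

Let \(B\) be the set of path sums. Its first coordinates lie in \([-C,0]\). Its points with \(h\ne0\) are exactly
\[
\big(-\operatorname{val}(w),\ -\operatorname{val}(w')-C\operatorname{val}(w''),\ b^{-L}/8\big),\qquad (w,w',w'')\in\mathcal T.\tag{4}
\]
Put
\[
\begin{aligned}
A&=(1,0,0)+\langle\{(0,\mu,0)\}\rangle_\mu=\{(1,b^{-k},0):k=1,2,\dots,\infty\},\\
v&=(4C,0,1),\\
F'&=\langle\{(0,C,0)\}\rangle_\mu+\big\langle\, v+\langle A\rangle_\lambda+\langle B\rangle_\mu\big\rangle_\lambda .
\end{aligned}
\]
By Lemma 1, \(F=\Phi(F')\) is realizable.

Given \(\nu\), write \(u(\nu)=u=u_0\dots u_r\). By Lemma 3, a search will find \(j,i_0\ge0\) such that
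\[
\xi=(b+1)^jb^{-i_0}\in I(u0).
\]
Put \(p_\nu=\Phi(\lambda^jv)\). This point belongs to \(F\).

*Proof of (i).* Suppose \(q\in F'\), \(\Phi(q)\ge p_\nu\) and \(\Phi(q)\ne p_\nu\). Then \((e_1,e_2,h)=q-\lambda^jv\) satisfies (3). We show that \(M\) halts on \(\nu\).

The points of \(v+\langle A\rangle_\lambda+\langle B\rangle_\mu\) have first coordinate at least \(3C\) and third coordinate in \([1,9/8]\). The first summand of \(F'\) contributes to neither coordinate. If the second summand of \(q\) is zero or has level greater than \(j\), then \(h\le\lambda^j(9\lambda/8-1)<0\). If it has level \(j'<j\), then
\[
e_1\ge\lambda^{j'}(3C-4C\lambda)>\tfrac94\lambda^{j'}\ge2h .
\]
Both contradict (3), so its level is \(j\).

Since \(h>0\), the term from \(\langle B\rangle_\mu\) is \(\mu^m\) times a point (4), for some \(m\). Therefore
\[
\frac{q-\lambda^jv}{\lambda^j\mu^m}=\big(\rho-\operatorname{val}(w),\ \ \rho b^{-k}+\sigma-\operatorname{val}(w')-C\operatorname{val}(w''),\ \ b^{-L}/8\big).\tag{5}
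\]
Here \(\rho\) is 0 or a ratio \(\lambda^n/\mu^m\), and \(1\le k\le\infty\). Also \(\sigma=C\xi b^{-\ell}\), where \(\ell=m'-m-i_0\) if the first summand of \(q\) has level \(m'\), and \(\ell=\infty\) if that summand is zero.

Subtract \(b^{-k}\) times the first coordinate of (5) from the second. By (3),
\[
\Big|\big(b^{-k}\operatorname{val}(w)+\sigma\big)-\big(\operatorname{val}(w')+C\operatorname{val}(w'')\big)\Big|\le\tfrac12b^{-L}.\tag{6}
\]
The second bracket is less than \(C+C^2<b\), while \(\ell<0\) would give \(\sigma\ge Cb\). Hence \(\ell\ge0\).

Put \(J=\min(L,\ell+r)\). By (2), the two brackets in (6) exceed, respectively,
\[
\sum_{i=0}^J(w_{i-k}+Cu_{i-\ell})\,b^{-i}\qquad\text{and}\qquad\sum_{i=0}^J(w_i'+Cw_i'')\,b^{-i}
\]
by nonnegative amounts less than \((C+C^2)b^{-J-1}\le b^{-J}/50\). These sums are integer multiples of \(b^{-J}\) and differ by less than \(b^{-J}\), so they are equal. Their coefficients are less than \(C^2\), so they agree term by term. Thus
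\[
w_i'=w_{i-k},\qquad w_i''=u_{i-\ell}\qquad(0\le i\le J).
\]
The symbol \(\dashv\) occurs in \(w''\) only at \(L\), and in \(u\) only at \(r\). Whichever number attains the minimum defining \(J\), it follows that \(J=L=\ell+r\). So \(\Pi_k(w)\in\mathcal H\), and \(w\) ends with \(u\). By Lemma 2, \(M\) halts on \(\nu\).

*Proof of (ii).* Let \(w=w_0\dots w_L\) be a record of width \(k\) ending with \(u\). Put \(\ell=L-r\), \(w_i'=w_{i-k}\) and \(w_i''=u_{i-\ell}\). Then \((w,w',w'')\in\mathcal T\).

By Lemma 3, choose \(\rho=\lambda^n/\mu^m\) within \(b^{-L}/100\) of \(\operatorname{val}(w)\), and put \(m'=\ell+m+i_0\). These choices give a point \(q\in F'\) satisfying (5). The first coordinate of (5) has absolute value less than \(b^{-L}/100\). By (2), the second has absolute value less than \(b^{-L}/100+b^{-L}/50\). The sum of these bounds is less than \(b^{-L}/8\), so \(\Phi(q)\) exceeds \(p_\nu\) in every component. Finally, \(m\) can be arbitrarily large, and then \(q\) is arbitrarily near \(\lambda^jv\). ∎

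The improving policies in (ii) make no choices after a bounded number of steps, so restricting to policies with finite memory does not remove the difficulty.

The return \(p_\nu\) is obtained by waiting \(j\) times at one state, going on, and always waiting elsewhere. If we unroll that state into a chain of \(j+1\) copies, the set \(F\) is unchanged and this policy becomes stationary. Hence it is also undecidable, given a process with three criteria and a stationary policy, whether that policy is nondominated among nonrandomized policies.

## 4. THE LOCAL CASE

With one criterion, \(\max F\) is a single number. The other points of \(\operatorname{loc\,max}F\) are the left endpoints of the gaps of the compact set \(F\). Thus \(\operatorname{loc\,max}F=\max F\) if and only if \(F\) is an interval.

We shall build a set \(F\) whose gaps correspond to records. A point will be missing from \(F\) only if it passes several tests, and the policy chooses which test to apply. In particular the policy chooses the shift, so the tests must tolerate every shift other than the width of the record.

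From now on, code a pair \((a,a')\) by the digit \(a+Ca'\), which is less than \(C^2\). Define three regular sets of digit words.

- \(\mathcal X\) consists of the words \(w0\), where \(w\) begins with \(\#\), continues with letters from \(\Gamma\cup\{\#\}\) including at least one more \(\#\), and ends with \(\dashv\).
- \(\mathcal Y\) consists of the words \(0^NC\), \(N\ge1\), that is, \(N\) zeros followed by the digit \(C\).
- \(\mathcal Z=\mathcal H\cup\mathcal E\). A word of \(\mathcal E\) consists of \((\#,0)\), then any number of pairs from \(\Gamma\times\{0\}\), then either \((\#,0)\) or a pair from \(\Gamma\times\{\#\}\).

If \(w0\in\mathcal X\) and the second \(\#\) of \(w\) is at position \(k_0\), then
\[
\Pi_k(w)\text{ has a prefix in }\mathcal E\iff k\ne k_0.\tag{7}
\]
Indeed, after position 0, the first pair outside \(\Gamma\times\{0\}\) lies in \(\Gamma\times\{\#\}\) if \(k<k_0\), is \((\#,\#)\) if \(k=k_0\), and is \((\#,0)\) if \(k>k_0\).

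**Lemma 4.** Let \(w0\in\mathcal X\), \(x\in I(w0)\), \(y\in I(0^NC)\) and \(1\le k\le\infty\). Write \(\Pi_k(w)=d_0\dots d_L\), and put \(z=x+Cb^{-k}(x+y)\).

(a) If \(0\le j\le L\) and \(j<N+k\), then \(z\in I(d_0\dots d_j)\).

(b) If \(N+k\le L\), then \(z\notin I(d')\) for every word \(d'\) which has more than \(N+k\) digits, all less than \(C^2\).

**Proof.** For \(k=\infty\) we have \(z=x\) and there is nothing to prove. Otherwise let \(x_j\) denote the positive remainder in (2). Then
\[
z-\operatorname{val}(d_0\dots d_j)=x_j+Cb^{-k}x_{j-k}+Cb^{-k}y.\tag{8}
\]
Under the conditions of (a), this is positive and less than
\[
\big(C+C^2+C(C+1)\big)b^{-j-1}<b^{-j}.
\]

For (b), take \(j=N+k-1\). If \(z\in I(d')\), then \(d'\) begins with \(d_0\dots d_j\) by (a). Its next digit is less than \(C^2\), so (8) is less than \(C^2b^{-j-1}\). But the last term of (8) alone exceeds \(C^2b^{-j-1}\). ∎

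**Theorem 2.** From a Turing machine \(M\) one can construct a process with one criterion such that:

(i) if \(M\) halts on no input, then \(F=[0,23]\);

(ii) if \(M\) halts on some input, then \(\operatorname{loc\,max}F\) is infinite.

Hence it is undecidable whether a process with one criterion satisfies \(\operatorname{loc\,max}F=\max F\).

**Proof.** *The process.* Let \(W=(21-\frac14,\,21+\frac14)\). For \(\tau=\lambda\) and \(\tau=\mu\), put
\[
G_\tau=\big\langle[23\tau,23]\setminus W\big\rangle_\tau=[0,23]\setminus\bigcup_{n\ge0}\tau^nW .
\]
Define
\[
\begin{aligned}
A_1&=\{10\}, & B_1&=10+\big([-2,2]\setminus U(\mathcal X)\big),\\
A_2&=\{11\}, & B_2&=10-\big([-2,2]\setminus U(\mathcal Y)\big),\\
A_3&=\{10-Cb^{-k}:1\le k\le\infty\}, & B_3&=10+\big([-2,2]\setminus U(\mathcal Z)\big).
\end{aligned}
\]
Note that \(A_3=10-\langle\{C\mu\}\rangle_\mu\). By Lemma 1 and Examples B and C, the set
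\[
F=G_\lambda\cup G_\mu\cup\bigcup_{i=1}^3\big(\langle A_i\rangle_\lambda+\langle B_i\rangle_\mu\big)\tag{9}
\]
is realizable. Since \(A_i\subseteq[9,11]\) and \(B_i\subseteq[8,12]\), we have \(F\subseteq[0,23]\).

*The missing points.* A point \(\theta\in[0,23]\) lies outside \(G_\lambda\cup G_\mu\) exactly when \(\theta\in\lambda^nW\cap\mu^mW\) for some \(n,m\ge0\). Consider such a point, and suppose \(\theta=\alpha+\gamma\) with \(\alpha\in\langle A_i\rangle_\lambda\) and \(\gamma\in\langle B_i\rangle_\mu\). We claim that \(\alpha\) has level \(n\) and \(\gamma\) has level \(m\).

A smaller level would give \(\alpha\ge9\lambda^{n-1}>\theta\) or \(\gamma\ge8\mu^{m-1}>\theta\), which is impossible. Hence \(\alpha\le11\lambda^n<\frac35\theta\) and \(\gamma\le12\mu^m<\frac35\theta\). If either term were zero or had a larger level, it would be less than \(\frac35\mu\theta\), and the sum would be less than \(\theta\). This proves the claim.

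Put
\[
t=\theta/\mu^m,\quad \rho=\lambda^n/\mu^m,\quad x=t-10\rho-10,\quad y=\rho-x,\quad z_k=x+Cb^{-k}\rho .
\]
By the claim, \(\theta\in F\) if and only if \(t\in\rho A_i+B_i\) for some \(i\). Both \(t\) and \(t/\rho\) lie in \(W\), so \(|\rho-1|<1/40\) and \(|x-1|<1/2\). Thus \(x\), \(y\) and all the \(z_k\) lie in \([-2,2]\). Moreover,
\[
t=10\rho+(10+x)=11\rho+(10-y)=(10-Cb^{-k})\rho+(10+z_k).
\]
It follows that \(\theta\notin F\) if and only if
\[
x\in U(\mathcal X),\qquad y\in U(\mathcal Y),\qquad z_k\in U(\mathcal Z)\ \text{ for }k=1,2,\dots,\infty.\tag{10}
\]
Since \(\rho=x+y\), Lemma 4 applies to the numbers \(z_k\) whenever the first two conditions hold.

*Proof of (i).* Suppose some \(\theta\in[0,23]\) is missing from \(F\). By (10), \(x\in I(w0)\) with \(w0\in\mathcal X\), and \(y\in I(0^NC)\) for some \(N\ge1\). Let \(k\) be the position of the second \(\#\) of \(w\), and write \(\Pi_k(w)=d_0\dots d_L\). Choose \(d'\in\mathcal Z\) with \(z_k\in I(d')\).

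Put \(J=\min(L,N+k-1)\). By Lemma 4(a), one of the words \(d'\) and \(d_0\dots d_J\) is a prefix of the other. The word \(d'\) cannot be the longer one. If \(J<L\), this is excluded by Lemma 4(b). If \(J=L\), it is excluded because \(d_L\) has first component \(\dashv\), which can occur only at the end of a word of \(\mathcal Z\).

Thus \(d'\) is a prefix of \(\Pi_k(w)\). By (7) it is not in \(\mathcal E\), so it is in \(\mathcal H\). It then ends with the pair \((\dashv,\#)\), and must be all of \(\Pi_k(w)\). By Lemma 2, \(w\) is a record, and \(M\) halts on some input.

*Proof of (ii).* Let \(w=w_0\dots w_L\) be a record, and put \(N=L+1\). Then \(w0\in\mathcal X\). The set \(I(w0)+I(0^NC)\) is an open interval. By Lemma 3, for infinitely many \(m\) we can therefore write
\[
\rho=\lambda^n/\mu^m=x+y,\qquad x\in I(w0),\quad y\in I(0^NC).
\]
We have \(1<x<\rho<1+(2C+1)/b<1+1/50\). Put \(t=10\rho+10+x\). Both \(|t-21|\) and \(|t-21\rho|\) are less than \(11/50\), so \(t\) and \(t/\rho\) lie in \(W\). Hence \(\theta=\mu^mt\) lies in \(\lambda^nW\cap\mu^mW\).

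For every \(k\), the word \(\Pi_k(w)\) has a prefix in \(\mathcal Z\). This follows from Lemma 2 if \(k\) is the width of \(w\), and from (7) otherwise. Lemma 4(a) gives \(z_k\in U(\mathcal Z)\). So (10) holds, and \(\theta\notin F\).

The points \(23\mu^{m+1}\) and \(23\mu^m\) belong to \(F\), and \(\theta\) lies between them. Thus \(F\) has infinitely many gaps. ∎

The existence of a gap can always be confirmed in finite time. The returns of the first \(n\) stages form a computable finite set within Hausdorff distance \(\varepsilon_n=\beta^n\max_a|g(a)|/(1-\beta)\) of \(F\). There is a gap exactly when, for some \(n\), two consecutive points of this set are more than \(2\varepsilon_n\) apart. The question in Theorem 2 is therefore exactly as hard as the halting problem. It also follows that no computable positive function of the process is a lower bound for the length of the largest gap whenever a gap exists.

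The local question for one criterion becomes a global question for two.

**Theorem 3.** For processes with two criteria, each of the following is undecidable:

(a) whether every nondominated return of the class of randomized policies is attained by a nonrandomized policy;

(b) whether \(\max F\) is connected;

(c) whether two given processes have the same set \(\max F\).

**Proof.** In the process of Theorem 2, replace each reward \(g\) by \((g,-g)\). No return then dominates another. The scalar returns of randomized policies fill the interval \([0,23]\), since the extreme values are attained by nonrandomized policies [13] and these can be mixed. So (a) and (b) each hold exactly when the set (9) is \([0,23]\). For (c), compare the process with one realizing the segment from \((0,0)\) to \((23,-23)\), which exists by Example B and Lemma 1. ∎

With one criterion all three questions are trivial or are answered by linear programming [13].

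Finally, a single division into branches is enough. By a *graph-directed set* we mean one of the nonempty compact sets solving a finite system of equations \(K_s=\bigcup(\tau K_{s'}+c)\) on the line, where each union is finite and the numbers \(c\) and \(0<\tau<1\) are rational and may vary from term to term.

**Theorem 4.** It is undecidable whether the sum of two given graph-directed sets contains a given interval.

**Proof.** Write (9) as the union of five sums \(S_i+S_i'\), taking \(S_i'=\{0\}\) for the first two terms. All ten sets lie in \([0,23]\). Put
\[
K=\bigcup_i(S_i+100i),\qquad K'=\bigcup_i(S_i'-100i).
\]
Terms with different indices contribute nothing to \([0,23]\), so \((K+K')\cap[0,23]=F\). The sets \(K\) and \(K'\) are realized without part (c) of Lemma 1. In such a process every action has at most one nonabsorbing successor, so (1) exhibits them as graph-directed sets. Now apply Theorem 2. ∎

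Three questions are not settled here: whether Theorem 1 holds with two criteria, whether one can decide if a given rational vector belongs to \(F\), and whether Theorem 4 holds for a single graph-directed set.
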